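\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\RSS}{RSS}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\ham}{ham}
\DeclareMathOperator{\var}{var}

\title{The Sharp Privacy Threshold for the $F$-Test in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much privacy the $F$-test can provide without losing asymptotic power. Alabi and Vadhan showed that, in simple linear regression, a $\rho$-zCDP $F$-statistic has the usual limiting distribution, under conditions that force $n\rho/\log^2n\to\infty$. We construct a private $F$-statistic for an arbitrary linear hypothesis for which $n\rho\to\infty$ suffices, and we prove that this condition is necessary. The numbers of tested covariates and of controls may both be proportional to $n$. The design is private, and no bounds on the data or the parameters are needed. Sufficiency requires residual degrees of freedom of order $n$ and, when $o(n)$ coefficients are tested, that deleting $o(n)$ rows removes a vanishing share of the signal. In the latter case our test is asymptotically at least as powerful as the $F$-test, uniformly over all alternatives, and below the threshold it attains the minimax detection rate with no logarithmic factor. Its significance level is exact at every sample size. The construction is not computationally efficient.
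\end{abstract}

\section{Introduction}

The $F$-test is the standard way to decide whether a group of covariates matters in a linear regression once other covariates are controlled for. When the rows describe individuals, the decision may have to satisfy differential privacy (DP)~\cite{DMNS06}. An analyst then wants to know how strong the guarantee can be before the test loses power, and whether the answer gets worse as covariates are added.

Alabi and Vadhan~\cite{AV22} gave an answer for $\rho$-zero-concentrated DP ($\rho$-zCDP). They perturb sufficient statistics computed from data clipped at a level $\Delta_n$. Their main result, \cite[Theorem 5.1]{AV22}, shows that in simple linear regression the resulting $F$-statistic has the usual noncentral chi-squared limit. It assumes that $\Delta_n^4/(n\rho)\to0$ and that, with high probability, nothing is clipped. Gaussian errors then make $\Delta_n$ at least of order $\sqrt{\log n}$, so the theorem needs $n\rho/\log^2n\to\infty$. They remark that it extends to multiple regression, but it does not cover a growing dimension.

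In this work, we show that the correct condition is $n\rho\to\infty$, with no logarithm and no dependence on the dimension.

\subsection{Our Contributions}

Suppose that $k$ coefficients are tested in the presence of $q$ controls, and let $\nu=n-q-k$. Write $T$ for the $F$-statistic and $s=\sqrt{2/k+2/\nu}$ for its asymptotic null standard deviation. We call a sequence of designs \emph{regular} if $\nu$ is of order $n$, $k=o(n)$, and deleting any $o(n)$ rows changes every noncentrality parameter by a factor $1-o(1)$ (Definition~\ref{def:loss}).

\begin{enumerate}
\item \textbf{Convergence in Every Dimension}: If $n\rho\to\infty$, our private statistic $\tilde T$ satisfies $\tilde T-T=o_P(s)$ under the null and under all alternatives with bounded noncentrality. When $k\to\infty$, local alternatives have growing noncentrality, and the conclusion holds in all but a vanishing fraction of their directions. This covers regular designs, \emph{all} designs with $k$ and $\nu$ of order $n$, and random tested covariates with \emph{arbitrary} controls and $\nu$ of order $n$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). For $\rho\le1$, the hypotheses of~\cite{AV22} imply those of Theorem~\ref{thm:main}.

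\item \textbf{Significance and Power}: Comparing $\tilde T$ with the usual critical value gives a test of level exactly $\alpha$, for every $n$ and every design. On regular designs with $n\rho\to\infty$, its power is at least that of the $F$-test minus $o(1)$, uniformly over all alternatives.

\item \textbf{Necessity}: For every sequence of designs with $\nu\to\infty$, a private test can match the power of the $F$-test only if $n\rho\to\infty$, even when the design is public (Theorem~\ref{thm:nec}).

\item \textbf{Below the Threshold}: On regular designs with $n^2\rho\to\infty$, the smallest detectable noncentrality has order $\sqrt k+\sqrt{k/(n\rho)}+1/(n\rho)$ (Theorem~\ref{thm:rate}).
\end{enumerate}

Our mechanism satisfies pure DP, while the lower bounds hold under the weaker zCDP. Unlike the procedure of~\cite{AV22}, ours is not efficient and releases no coefficient estimates. Like theirs, it has public tuning parameters. A poor choice of these can reduce power but cannot affect privacy or significance.

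\subsection{Overview of Techniques}

With $q$ proportional to $n$, we avoid releasing any estimate of the nuisance parameters. We build one real function of small sensitivity and add noise once. Making the function equal to $T$ on typical data would require accommodating the largest of $n$ Gaussian errors, which is the source of the logarithm. We instead allow an error that can be large but has a small \emph{Euclidean gradient}. By Gaussian concentration, such an error is nearly a constant that depends only on the design. Subtracting a null quantile removes it.

The building block is a surrogate for the residual sum of squares. It starts from least squares with a fixed charge for each deleted row, as in the outlier model of She and Owen~\cite{SO11}, and applies a sup-convolution in the manner of Lasry and Lions~\cite{LL86}. Its error is a smooth convex function that is small on Gaussian data for every design. For large $k$, the difference of two surrogates already approximates the numerator of $T$.

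For smaller $k$, that difference is too sensitive. We then maximize the noncentrality over plausible coefficients and designs, with penalties for implausibility. Inner products are recovered from the surrogate by polarization, an idea used for robust covariances by Gnanadesikan and Kettenring~\cite{GK72}. Scoring a candidate by its worst robust correlation with the residuals follows Liu, Kong, and Oh~\cite{LKO22}. The resulting statistic is a supremum of nearly identical convex quadratics, and this convexity gives power in every direction.

\subsection{Other Related Work}

\paragraph{Differentially Private Linear Regression}
Sheffet~\cite{She17} studies private $t$-tests, and Avella-Medina~\cite{Ave21} develops private Wald, score, and likelihood ratio tests in fixed dimension. Inference on one coefficient among many is studied in~\cite{ADT25,BLMS26}. The closest recent work is that of Hung~\cite{Hun26}, who finds minimax separation rates for the global null with random, well-conditioned covariates, up to polylogarithmic factors. Hung also treats sparse signals, non-Gaussian errors, and efficient tests, which we do not. In the Gaussian linear model, Theorem~\ref{thm:rate} gives the dense rate of~\cite{Hun26} without logarithms, for fixed designs and with linearly many controls. Theorem~\ref{thm:main} recovers the limiting power itself, which rates do not determine.

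\paragraph{General Differentially Private Hypothesis Testing}
Chen, Pasupathy, and Awan~\cite{CPA26} obtain asymptotic relative efficiency one for simple and one-parameter hypotheses, with logarithmic factors in the privacy error. Narayanan~\cite{Nar22}, improving on~\cite{CKM20}, found the rate of Theorem~\ref{thm:rate} for Gaussian mean testing, up to logarithms. Both~\cite{CKM20} and~\cite{Nar22} use Lipschitz extension~\cite{BBDS13,KNRS13}, on which our penalty for changing the design is modeled. We take from Kim and Schrab~\cite{KS23} the observation that a null quantile is no more sensitive than the statistic. The lower bound in Theorem~\ref{thm:rate} is a dual form of the transport argument of Kim~\cite{Kim26} and Hung~\cite{Hun26}.

\section{Preliminaries and Notation}

\subsection{Differential Privacy}

A dataset $(X,y)$ has $n$ rows, each consisting of covariates and a response. Two datasets are neighbors if they differ in one row, and $\ham(X,X')$ counts the rows in which two designs differ.

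\begin{definition}[\cite{DMNS06,BS16}]
A mechanism is \textbf{$\epsilon$-DP} if its output laws $P,P'$ on any two neighbors satisfy $P\le e^\epsilon P'$. It is \textbf{$\rho$-zCDP} if their R\'enyi divergence of order $t$ is at most $\rho t$ for all $t>1$.
\end{definition}

The \textbf{sensitivity} of a real function is its largest change between neighbors. A common bound on sensitivity is preserved by suprema, infima, and averages. Adding Laplace noise of scale $b/\epsilon$ to a function of sensitivity $b$ gives $\epsilon$-DP~\cite{DMNS06}, which implies $(\epsilon^2/2)$-zCDP~\cite{BS16}.

\subsection{Convergence and Concentration}

All quantities may depend on $n$, except the level $\alpha\in(0,1)$. The letter $C$ denotes a constant that may change between occurrences, and ``with high probability'' means with probability tending to one. We pass to subsequences freely. We use the following standard results, in which $g,g'$ are independent standard Gaussian vectors.

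\begin{enumerate}
\item \textbf{Poincar\'e}~\cite{BLM13}: $\var F(g)\le\E\|\nabla F(g)\|^2$ for locally Lipschitz $F$.
\item \textbf{Maurey--Pisier}~\cite{Pis86}: for finitely many continuously differentiable Lipschitz functions with $\E F_j(g)=0$, we have $\E\max_j|F_j(g)|\le\frac\pi2\E\max_j|\langle\nabla F_j(g),g'\rangle|$.
\item \textbf{Dudley}~\cite{Ver18}: if $A$ contains $0$, lies in the centered ball of radius $b$, and has covering numbers $N(t)$, then $\E\sup_{v\in A}|\langle v,g\rangle|\le C\int_0^b\sqrt{\log N(t)}\,dt$.
\item \textbf{Bounded differences}~\cite{BLM13}: a function $F$ of $n$ independent variables with sensitivity $b$ has $\var F\le nb^2/4$ and $\log\E e^{t(F-\E F)}\le t^2nb^2/8$.
\item \textbf{Moreau envelope}~\cite{Mor65}: for convex $J:\R^n\to\R$, the function $v\mapsto\min_x\{J(v+x)+2\|x\|^2\}$ is convex and has a $4$-Lipschitz gradient.
\end{enumerate}

\section{Hypothesis Testing in the General Linear Model}

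Let $X=(W,Z)$ have full column rank, where $W\in\R^{n\times q}$, $Z\in\R^{n\times k}$, $q\ge0$, and $k,\nu\ge1$. We observe
\[
Y=W\gamma+Z\beta+\sigma g,\qquad g\sim\cN(0,I_n),
\]
with $\gamma,\beta$, and $\sigma>0$ unknown, and we test $H_0:\beta=0$. Every linear hypothesis takes this form after a public change of basis.

\subsection{The Non-private $F$-Statistic}

Let $M_A$ be the orthogonal projection onto $\col(A)^\perp$. Put $\cV=\col(M_WZ)$ and $\cR=\col(X)^\perp$, and let $z$ and $r$ be the projections of $Y$ onto these two spaces. Then
\[
T=\frac{\|z\|^2/k}{\|r\|^2/\nu}\sim F_{k,\nu}(\eta^2),\qquad \eta=\|\mu\|,\quad \mu=M_WZ\beta/\sigma\in\cV.
\]
The $F$-test rejects when $T$ exceeds $t_\alpha$, the upper $\alpha$ quantile of $F_{k,\nu}$. We can write $Y=y_0+\sigma(\mu+g)$ with $y_0\in\col(W)$. An alternative has a \textbf{random direction} if $y_0,\sigma,\eta$ are fixed and $\mu$ is uniform on the sphere of radius $\eta$ in $\cV$. The next lemma collects classical facts.

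\begin{lemma}\label{lem:F}
Suppose that $\nu\to\infty$.
\begin{enumerate}
\item The density ratio $\cL$ of $F_{k,\nu}(\eta^2)$ to $F_{k,\nu}$ is nondecreasing.
\item Let $\eta^2/(ks)\to\theta\in[0,\infty)$. If $k\to\infty$, then $(T-1)/s\xrightarrow{D}\cN(\theta,1)$. If $k$ is constant, then $T\xrightarrow{D}\chi^2_k(\theta\sqrt{2k})/k$. In particular, $t_\alpha=1+O(s)$.
\item If $\eta^2=O(ks)$, then $F_{k,\nu}(\eta^2)$ is contiguous to $F_{k,\nu}$.
\item If $k\le\nu$ and $\eta^2/\sqrt k\to\infty$, then $kT=k+(1+o_P(1))\eta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1): The law of $\|z\|^2/(\|z\|^2+\|r\|^2)$ is a Poisson mixture of the laws $\mathrm{Beta}(k/2+j,\nu/2)$. Its density ratio is therefore a power series with nonnegative coefficients.

(2) and (4): Take $\sigma=1$, and let $g_{\cV}$ be the projection of $g$ onto $\cV$. Then $\|z\|^2=\|g_{\cV}\|^2+\eta^2+O_P(\eta)$, and $\|g_{\cV}\|^2\sim\chi_k^2$ is independent of $\|r\|^2\sim\chi_\nu^2$. Apply the central limit theorem and Slutsky's theorem. For constant $k$, use $\|z\|^2\sim\chi^2_k(\eta^2)$.

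(3): For fixed $t$, part (1) gives $\cL(T)\le1/\pr_{H_0}[T>1+ts]$ on $\{T\le1+ts\}$. By (2), this bound is $O(1)$, and $(T-1)/s$ is tight under the alternative.
\end{proof}

\subsection{Deleting Rows}

For any matrix $A$ with $n$ rows and any $S\subseteq[n]$, let $\Pi_{A,S}$ be the orthogonal projection onto the span of the columns of $M_A$ indexed by $S$. It has rank at most $|S|$. Deleting a row is the same as adding its indicator as a covariate, so
\[
\RSS_{A,S}(v):=\min_b\sum_{i\notin S}(v-Ab)_i^2=\|M_Av\|^2-\|\Pi_{A,S}v\|^2 .
\]
For $b\in\R^k$, write $|b|_X=\|M_WZb\|$.

\begin{definition}\label{def:loss}
The \textbf{deletion loss} of $X$ is the largest fraction of the noncentrality that can be lost by deleting $m$ rows:
\[
\lambda_m(X)=\max_{|S|\le m}\max_{b\ne0}\Big(1-\frac{\RSS_{W,S}(Zb)}{|b|_X^2}\Big)
=\max_{|S|\le m}\ \max_{u\in\cV,\,\|u\|=1}\|\Pi_{W,S}u\|^2 .
\]
A sequence of designs is \textbf{regular} if $\liminf\nu/n>0$, $k=o(n)$, and $\lambda_m(X)\to0$ whenever $m=o(n)$.
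\end{definition}

Each $v\in\col(X)$ satisfies $v_i^2\le(I-M_X)_{ii}\|v\|^2$. Hence $\lambda_m(X)$ is at most the sum of the $m$ largest leverages. In fixed dimension, the law of large numbers then shows that i.i.d.\ rows with a finite, nonsingular second moment matrix are almost surely regular. Small leverages are not necessary, as Corollary~\ref{cor:main}(3) shows.

\section{A Differentially Private Test}

Given $L>0$, define the surrogate residual sum of squares $R_A$ by
\[
\ell_A(v)=\min_{S\subseteq[n]}\big\{\tfrac12\RSS_{A,S}(v)+L|S|\big\},\qquad
R_A(v)=\sup_{w\in\R^n}\big\{\ell_A(v+w)-\|w\|^2\big\}.
\]
Both functions take values in $[0,Ln]$, are even, and depend on $v$ only through $M_Av$.

\begin{algo}[Private $F$-statistic]\label{alg}
The data are $(X,Y)$, where $X=(W,Z)$ may have any rank. The public inputs are $\rho$, $\alpha$, an integer $1\le m\le\nu$, a number $\delta\in(0,1/3]$, and a number $d$. We require $d=k$ if $k\ge m$, and $k\le d\le\delta m$ otherwise.
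\begin{enumerate}
\item Set
\[
L=128\log\frac n{\delta m},\quad \Lambda=\delta^{-1/4}d,\quad
K=4\Big(\frac\Lambda\nu+\sqrt{\frac\Lambda\nu}\Big),\quad
\tau=\frac{72L}{\sqrt{2\rho}}\Big(\sqrt{\frac\Lambda m}+\frac\Lambda\nu\Big).
\]
\item \emph{Numerator.} If $k\ge m$, let $f(X,y)$ be $R_W(y)-R_X(y)$ clipped to $[-\Lambda,\Lambda]$. Otherwise, let $\cS$ be the set of all full-rank designs $X'$ of the same shape with $\lambda_m(X')\le\delta$, and define
\begin{align*}
p_{X'}(v)&=\frac{2\Lambda}m\ham(X,X')
+\sqrt{\frac\Lambda m}\sup_{|c|_{X'}\le\sqrt m}\big[R_W(v+Zc)-R_W(v-Zc)\big]\\
&\qquad+\frac{12\Lambda}m\Big(R_W(v)-R_X(v)-\frac m6\Big)_+,\\
f(X,y)&=\max\Big\{-\Lambda,\ \sup_{X'\in\cS,\ b\in\R^k}\big[\min\{|b|_{X'}^2,\Lambda\}-p_{X'}(y-Zb)\big]\Big\}.
\end{align*}
\item \emph{Unknown variance.} With $g\sim\cN(0,I_n)$, let
\[
G(X,y)=\sup_{a>0}\big\{f(X,ay)-K\,|R_X(ay)-\E R_X(g)|\big\}.
\]
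\item \emph{Calibration.} Let $Q(X)$ be the upper $\alpha$ quantile of $G(X,g)+\tau\zeta$, where $\zeta$ is an independent standard Laplace variable.
\item Draw $\zeta$ and return $\tilde T=t_\alpha+\big(G(X,Y)-Q(X)+\tau\zeta\big)/k$. Reject the null if $\tilde T>t_\alpha$.
\end{enumerate}
\end{algo}

All three terms of $p_{X'}$ are nonnegative and even in $v$. The functions $R$ and $f$ are semialgebraic, and $G$ is semialgebraic in $(X,y,\E R_X(g))$, so all of them are measurable.

\begin{lemma}\label{lem:priv}
Algorithm~\ref{alg} is $\sqrt{2\rho}$-DP, and hence $\rho$-zCDP. The function $G$ is unchanged by $y\mapsto\sigma y+W\gamma$ for $\sigma>0$, and by $Z\mapsto ZB+W\Gamma$ for invertible $B$. Under the null, $\pr[\tilde T>t_\alpha]=\alpha$ for every design.
\end{lemma}

\begin{proof}
Adding the changed row to $S$ shows that $\ell_A(v)$ has sensitivity at most $L$ as a function of $(A,v)$. The same then holds for $R_A(v)$. If $k\ge m$, the sensitivity of $f$ is at most $2L\le2L\sqrt{\Lambda/m}$. Otherwise $\Lambda\le m$, and the ranges of $X',b,c$ do not depend on the data. The sensitivity of $f$ is then at most
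\[
2\Lambda/m+2L\sqrt{\Lambda/m}+24L\Lambda/m\le28L\sqrt{\Lambda/m}.
\]
Step 3 adds at most $2KL$, so $G$ has sensitivity at most $36L(\sqrt{\Lambda/m}+\Lambda/\nu)$. Using the same $(g,\zeta)$ for two neighboring designs gives this bound for $Q$ as well. Thus $G-Q$ has sensitivity at most $\tau\sqrt{2\rho}$, which proves privacy.

The first invariance follows from the definitions. For the second, apply the same substitution to every $X'$. It permutes $\cS$, preserves Hamming distances, and replaces $b,c$ by $Bb,Bc$. Finally, $G(X,Y)=G(X,g)$ under the null, and $G(X,g)+\tau\zeta$ has a positive density. So the level is exactly $\alpha$.
\end{proof}

\section{Differentially Private $F$-Statistic}

In this section, we show that $\tilde T$ is asymptotically equivalent to $T$. The main theorem is stated in terms of $m$, which acts as an effective sample size.

\begin{theorem}\label{thm:main}
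For each $n$, let $X$ be a full-rank design with any numbers $q\ge0$ and $k\ge1$ of controls and tested covariates. Let $\rho\in(0,1]$, let $1\le m\le\nu$, and let $\delta\to0$. Suppose that:
\begin{enumerate}
\item $\rho m/\log^2(en/m)\to\infty$;
\item for each $n$, either \textup{(A)} $k\le\delta m$ and $\lambda_m(X)\le\delta$, or \textup{(B)} $k\ge m$.
\end{enumerate}
Increase $\delta$, if necessary, to $\log(en/m)/\sqrt{\rho m}$, and run Algorithm~\ref{alg} with $d=k$. Then, for arbitrary sequences $\gamma$ and $\sigma$:
\begin{enumerate}
\item $\tilde T$ is $\rho$-zCDP, and $\pr[\tilde T>t_\alpha]=\alpha$ under the null.
\item If $\eta=O(1)$, then $(\tilde T-T)/s\xrightarrow{P}0$. In particular, $\tilde T\xrightarrow{D}\chi_k^2(\eta_0^2)/k$ when $k$ is constant and $\eta\to\eta_0$.
\item If $\eta^2=O(ks)$ and the direction is random, then $(\tilde T-T)/s\xrightarrow{P}0$. In particular, $(\tilde T-1)/s\xrightarrow{D}\cN(\theta,1)$ when $k\to\infty$ and $\eta^2/(ks)\to\theta$.
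\item If \textup{(A)} holds for all large $n$, then $\sup_{\gamma,\beta,\sigma}\big(\pr[T>t_\alpha]-\pr[\tilde T>t_\alpha]\big)\to0$.
\end{enumerate}
\end{theorem}

Case (B) places no restriction on the design, and result 4 cannot hold in that generality. If $\cV$ contains a coordinate vector, a signal along it affects only one row. By Pinsker's inequality, a private level-$\alpha$ test then has power at most $\alpha+\sqrt{\rho/2}$.

The logarithm in Condition 1 costs nothing when $m/n$ may tend to zero arbitrarily slowly.

\begin{corollary}\label{cor:main}
Let $\rho\le1$, $n\rho\to\infty$, and $\liminf\nu/n>0$. There are nonrandom $m,\delta$ satisfying the conditions of Theorem~\ref{thm:main} in each of the following cases.
\begin{enumerate}
\item The designs are regular. Here \textup{(A)} holds.
\item $\liminf k/n>0$, and the designs are otherwise arbitrary.
\item $W$ is any full-rank matrix, $k$ is arbitrary, and $Z=W\Gamma+UB$. Here $\Gamma$ and the invertible matrix $B$ are unknown, and $U$ is independent of $g$ with independent, centered, unit-variance, uniformly sub-Gaussian entries. The conditions hold with high probability, and \textup{(A)} can be arranged if $k=o(n)$. If $U$ is Gaussian, then $(\tilde T-T)/s\xrightarrow{P}0$ for every nonrandom $\beta$ with $n\|B\beta\|^2/\sigma^2=O(\sqrt k)$.
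\item $W$ is the all-ones vector, $Z=(x_1,\dots,x_n)^T$ has sample variance bounded away from zero, and $n\rho/(x_*\log x_*)^2\to\infty$ for $x_*=2+\max_i|x_i|$. Here \textup{(A)} holds.
\end{enumerate}
\end{corollary}

For $\rho\le1$, the hypotheses of \cite[Theorem 5.1]{AV22} imply those of case 4, because $x_*\le2+\Delta_n$.

We first study the surrogate $R$, then the numerator $f$, and then $G$. Lemmas~\ref{lem:R}--\ref{lem:G} allow a general $d$, which Section~\ref{sec:opt} needs. They assume that $\delta\to0$, $\delta m\to\infty$, $m\le\nu$, and either
\[
\text{(A)}\ \ k\le d\le\delta m\ \text{ and }\ \lambda_m(X)\le\delta,\qquad\text{or}\qquad\text{(B)}\ \ d=k\ge m.
\]
Their inequalities are asserted for large $n$. By invariance we take $Y=\mu+g$. We write
\[
\kappa=\sqrt d+d/\sqrt\nu,\qquad \hat a=\sqrt\nu/\|r\|=1+O_P(\nu^{-1/2}),
\]
so that $\|\hat az\|^2=kT$. When $d=k$, $\kappa$ has the same order as $ks$.

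\subsection{Accuracy of the Surrogate Sums of Squares}

Define
\[
J_A(v)=\max_{S\subseteq[n]}\big\{2\|\Pi_{A,S}v\|^2-L|S|\big\},\qquad D_A(v)=\|M_Av\|^2-R_A(v).
\]
The function $J_A$ is convex, even, and nonnegative, and $J_A(av)$ is nondecreasing in $|a|$.

\begin{lemma}\label{lem:R}
For every matrix $A$ with $n$ rows:
\begin{enumerate}
\item $D_A$ is convex and even, $\nabla D_A$ is $4$-Lipschitz, $0\le D_A\le J_A$, and $\|\nabla D_A\|^2\le8D_A$.
\item If $v$ is centered Gaussian with covariance at most $I_n$, then $\E J_A(4v)\le256\delta m$ and $\pr[J_A(4v)>384\delta m]\le e^{-\delta m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1): We have $\ell_A(v)=\frac12\|M_Av\|^2-J_A(v/2)$. In the definition of $R_A$ we may restrict $w$ to $\col(A)^\perp$ and write $w=M_Av+2x$. Expanding the squares gives
\[
\ell_A(v+w)-\|w\|^2=\|M_Av\|^2-2\|x\|^2-J_A(v+x).
\]
So $D_A(v)=\min_x\{J_A(v+x)+2\|x\|^2\}$ is a Moreau envelope. This gives every claim but the last, which follows from $0\le D_A(v-\nabla D_A(v)/4)\le D_A(v)-\|\nabla D_A(v)\|^2/8$.

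(2): Since $\E\exp(\|\Pi_{A,S}v\|^2/4)\le2^{|S|/2}$,
\[
\E e^{J_A(4v)/128}\le\sum_S2^{|S|/2}e^{-L|S|/128}=(1+\sqrt2\,\delta m/n)^n\le e^{2\delta m}.
\]
Apply the inequalities of Jensen and Markov.
\end{proof}

Let
\[
\cG=\{v\in\cR:\ J_W(2v)\le384\delta m,\ \ J_X(2v)\le384\delta m\}.
\]
This set is closed, convex, and symmetric. With high probability it contains $ar$ for all $|a|\le2$, whatever $\mu$ is.

For $v\in\cR$ and $u,w\in\cV$, polarization gives
\begin{equation}\label{eq:polar}
\frac{R_W(v+u+w)-R_W(v+u-w)}{4\sqrt m}=\frac{\langle u,w\rangle}{\sqrt m}-\Psi(v+u,w),
\end{equation}
where $\Psi(y,w)=[D_W(y+w)-D_W(y-w)]/(4\sqrt m)$. Put
\[
\Xi(y)=\sup\{|\Psi(y,w)|:\ w\in\cV,\ \|w\|\le2\sqrt m\}.
\]
The next bound on this error does not involve $q$.

\begin{lemma}\label{lem:Xi}
In case \textup{(A)}, let $\cG^+=\cG+\{u\in\cV:\|u\|\le\sqrt m\}$.
\begin{enumerate}
\item On $\cG^+$, the functions $D_W$ and $D_X$ are $C\sqrt{\delta m}$-Lipschitz. The function $\Xi$, and each $\Psi(\cdot,w)$ with $w\in\cV$ and $\|w\|\le2\sqrt m$, are $C\sqrt\delta$-Lipschitz there.
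\item $\E\,\Xi(r)\le C\delta^{1/4}\sqrt k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1): Let $u\in\cV$ with $\|u\|\le3\sqrt m$. In $J_W(2u)$, a set with $|S|\le m$ contributes at most $72\delta m$, and a larger set contributes at most $72m-Lm<0$. By Lemma~\ref{lem:R} and convexity, for every $v$,
\begin{equation}\label{eq:grad}
\|\nabla D_W(v+u)\|^2\le4J_W(2v)+4J_W(2u)\le4J_W(2v)+288\delta m.
\end{equation}
Also $\|\nabla D_X(v+u)\|^2\le8J_X(v)$. The claims follow because $\cG^+$ is convex.

(2): Since $D_W$ is even and $r$ is symmetric, $\E\Psi(r,w)=0$. Given $r$, the map $w\mapsto\nabla_r\Psi(r,w)$ vanishes at $0$ and is $(2/\sqrt m)$-Lipschitz. The image of the ball of radius $2\sqrt m$ in $\cV$ therefore has covering numbers at most $(1+8/t)^k$. By \eqref{eq:grad}, its radius $b(r)$ satisfies $\E\,b(r)^2\le C\delta$. Apply the Maurey--Pisier inequality to finite sets of $w$ increasing to a dense set, and then Dudley's inequality given $r$:
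\[
\E\,\Xi(r)\le C\,\E\int_0^{b(r)}\sqrt{8k/t}\,dt\le C\sqrt k\,\E\sqrt{b(r)}\le C\delta^{1/4}\sqrt k.\qedhere
\]
\end{proof}

\subsection{Convergence of the Numerator}

In case (A), let $\cS_X=\{X'\in\cS:\ham(X,X')\le m\}$, which contains $X$. Deleting the rows in which $X$ and $X'\in\cS_X$ differ leaves a common design, so
\begin{equation}\label{eq:metric}
(1-\delta)|b|_X^2\le|b|_{X'}^2\le(1-\delta)^{-1}|b|_X^2\qquad\text{for all }b.
\end{equation}

\begin{lemma}\label{lem:pen}
In case \textup{(A)}, let $v\in\cG$, $u\in\cV$, and $X'\in\cS$.
\begin{enumerate}
\item If $X'\notin\cS_X$ or $\|u\|>\sqrt m$, then $p_{X'}(v+u)\ge2\Lambda$.
\item Otherwise, $v\mapsto p_{X'}(v+u)$ is $C\sqrt{\delta\Lambda}$-Lipschitz on $\cG$, and
\[
p_{X'}(v+u)-p_{X'}(v)\ge\sqrt\Lambda\,\big(3.6\|u\|-8\,\Xi(v)\big).
\]
\item $p_X(v)\le4\sqrt\Lambda\,\Xi(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1): If $X'\notin\cS_X$, the first term of $p_{X'}$ suffices. Suppose that $\|u\|>\sqrt m$. For $|S|\le m$ we have $\frac12\|\Pi_{W,S}(2v+u)\|^2\le4\|\Pi_{W,S}v\|^2+\delta\|u\|^2$, so
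\[
\tfrac12\RSS_{W,S}(2v+u)+L|S|\ge2\|v\|^2+(\tfrac12-\delta)\|u\|^2-J_W(2v).
\]
For $|S|>m$ we use $\RSS_{W,S}(2v+u)\ge\RSS_{X,S}(2v)$ to get
\[
\tfrac12\RSS_{W,S}(2v+u)+L|S|\ge2\|v\|^2-\tfrac14J_X(2v)+\tfrac34Lm.
\]
Hence $R_W(v+u)\ge\ell_W(2v+u)-\|v\|^2\ge\|v\|^2+m/3$. Since $R_X(v+u)\le\|v\|^2$, the third term of $p_{X'}$ is at least $2\Lambda$.

(2) and (3): By \eqref{eq:metric}, the vectors $w=M_WZc$ with $|c|_{X'}\le\sqrt m$ have norm at most $2\sqrt m$. They include every $w\in\cV$ of norm at most $\sqrt{(1-\delta)m}$. The Lipschitz bound follows from \eqref{eq:polar}, Lemma~\ref{lem:Xi}(1), and the identity
\[
R_W(v+u)-R_X(v+u)=\|u\|^2-D_W(v+u)+D_X(v).
\]
This identity also shows that the third term of $p_{X'}(v)$ vanishes. By \eqref{eq:polar}, the second term is at most $4\sqrt\Lambda\,\Xi(v)$ at $v$. At $v+u$ it is at least
\[
4\sqrt\Lambda\big(\sqrt{1-\delta}\,\|u\|-\Xi(v)-C\sqrt\delta\|u\|\big)\ge4\sqrt\Lambda\big(0.9\|u\|-\Xi(v)\big).\qedhere
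\]
\end{proof}

We now show that $f$ recovers the numerator of $T$ up to a constant.

\begin{lemma}\label{lem:f}
There is a number $\bar h$, depending only on $X$ and the public inputs, such that:
\begin{enumerate}
\item Under the null, $f(X,\hat aY)=kT+\bar h+o_P(\kappa)$. With high probability, $a\mapsto f(X,aY)$ is $(K\nu/2)$-Lipschitz on $[1/2,2]$.
\item In case \textup{(A)}, under every sequence of alternatives,
\[
f(X,\hat aY)\ge\min\{kT-\delta\eta^2,\ \Lambda/5\}+\bar h-o_P(\kappa).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $K\nu=4(\Lambda+\sqrt{\Lambda\nu})$ and $k\le d=o(\Lambda)$.

\medskip\noindent\emph{Case (B).} Put $h=D_X-D_W$ and $\bar h=\E h(g)$. Then $R_W(aY)-R_X(aY)=a^2\|z\|^2+h(aY)$. Lemma~\ref{lem:R} and the Poincar\'e inequality give $\var h(g)\le C\delta m\le C\delta k$. Under the null, Lemma~\ref{lem:R} also gives, with high probability,
\[
\sup_{0\le a\le2}\Big|\frac{\partial}{\partial a}h(aY)\Big|\le C\sqrt{\delta k}\,\|z+r\|=O_P\big(\sqrt{\delta k(k+\nu)}\big).
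\]
Thus $h(\hat aY)=\bar h+O_P(\sqrt\delta\kappa)$. Since $|\bar h|\le C\delta k$ and $kT=O_P(k)$, with high probability nothing is clipped at $\hat a$. The Lipschitz constant in $a$ is $O_P(k+\sqrt{\delta k(k+\nu)})=o_P(K\nu)$.

\medskip\noindent\emph{Case (A), step 1: localization.} For $X'\in\cS_X$, let $N_{X'}$ be the quadratic form on $\cV$ with $N_{X'}(M_WZb)=|b|_{X'}^2$. By \eqref{eq:metric}, its eigenvalues lie in $[1-\delta,(1-\delta)^{-1}]$. For $x\in\cV$ and $v\in\cG$, substitute $u=x-M_WZb$ and apply Lemma~\ref{lem:pen}(1):
\begin{equation}\label{eq:local}
f(X,x+v)=\max\Big\{-\Lambda,\ \sup_{X'\in\cS_X,\ \|u\|\le\sqrt m}\big[\min\{N_{X'}(x-u),\Lambda\}-p_{X'}(v+u)\big]\Big\}.
\end{equation}
Each bracket is $2.1\sqrt\Lambda$-Lipschitz in $x$ and $C\sqrt{\delta\Lambda}$-Lipschitz in $v$. Under the null, the Lipschitz constant in $a$ is therefore $O_P(\sqrt{\Lambda k}+\sqrt{\delta\Lambda\nu})=o_P(K\nu)$.

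Let $\xi=\delta^{1/5}\sqrt d$, and call $v$ \emph{typical} if $v\in\cG$ and $\Xi(v)\le\xi$. Since $\|\hat ar-r\|=O_P(1)$, Lemma~\ref{lem:Xi} shows that $\hat ar$ is typical with high probability. For typical $v$, the bracket with $X'=X$ and $u=0$ gives
\begin{equation}\label{eq:crude}
f(X,x+v)\ge\min\{\|x\|^2,\Lambda\}-4\sqrt\Lambda\,\xi>-\Lambda.
\end{equation}
For each $X'$, Lemma~\ref{lem:pen}(2) shows that the bracket at $u$ exceeds the bracket at $0$ by at most $\sqrt\Lambda(8\xi-1.5\|u\|)$. So only $\|u\|\le6\xi$ matters in \eqref{eq:local}. If also $\|x\|^2\le\Lambda/2$, the cap at $\Lambda$ is inactive for these $u$. For such $x$ and $v$ we obtain $f(X,x+v)=\|x\|^2+h(x,v)$, where
\[
h(x,v)=\sup_{X'\in\cS_X,\ \|u\|\le6\xi}\big[N_{X'}(x-u)-\|x\|^2-p_{X'}(\pi(v)+u)\big].
\]
Here $\pi$ is the nearest-point projection of $\cR$ onto $\cG$, which is odd and $1$-Lipschitz. This defines $h$ on all of $\cV\times\cR$. Let $\bar h$ be the null mean of $h(z,r)$. Since $p_{X'}\ge0$, we have $\bar h\le Cd$.

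\medskip\noindent\emph{Step 2: concentration.} On $\{\|x\|\le t\}\times\cR$, each function in the last supremum has Lipschitz constant at most $C(\delta t+\xi+\sqrt{\delta\Lambda})$. The same holds for $h$. Suppose that $\eta^2\le\Lambda/4$. Then $\E\|z\|^2\le\Lambda$, and the Poincar\'e inequality gives
\[
\var h(z,r)\le C(\delta\Lambda+\xi^2)=o(d).
\]
With high probability, $\|z\|^2$ and $\|\hat az\|^2$ are at most $\Lambda/2$. Since $\Lambda\le\nu$, the distance from $(z,r)$ to $(\hat az,\hat ar)$ is $O_P(1)$. Consequently,
\begin{equation}\label{eq:conc}
f(X,\hat aY)=kT+\E_\mu h(z,r)+o_P(\sqrt d).
\end{equation}
Taking $\mu=0$ proves (1).

\medskip\noindent\emph{Step 3: the mean under alternatives.} The function $h(x,v)+\delta\|x\|^2$ is a supremum of functions convex in $x$. Also $h(-x,-v)=h(x,v)$, because $p_{X'}$ is even and $\pi$ is odd. Hence
\[
\mu\longmapsto\E_\mu h(z,r)+\delta(k+\|\mu\|^2)
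\]
is convex and even on $\cV$, and it is minimized at $0$. This says that $\E_\mu h(z,r)\ge\bar h-\delta\eta^2$. Together with \eqref{eq:conc}, it proves (2) when $\eta^2\le\Lambda/4$.

If $\eta^2>\Lambda/4$, then $\|\hat az\|^2\ge(1/4-o_P(1))\Lambda$. Since $\sqrt\Lambda\,\xi=o(\Lambda)$ and $\bar h\le Cd=o(\Lambda)$, \eqref{eq:crude} gives $f(X,\hat aY)-\bar h\ge\Lambda/5$ with high probability.
\end{proof}

\subsection{Convergence of the Differentially Private $F$-Statistic}

It remains to show that the supremum over scales effectively selects $\hat a$.

\begin{lemma}\label{lem:G}
Under the null,
\begin{equation}\label{eq:Gnull}
G(X,Y)=kT+\bar h+o_P(\kappa).
\end{equation}
In case \textup{(A)}, under every sequence of alternatives,
\begin{equation}\label{eq:Galt}
G(X,Y)\ge\min\{kT-\delta\eta^2,\ \Lambda/5\}+\bar h-o_P(\kappa).
\end{equation}
\end{lemma}

\begin{proof}
Let
\[
H(a)=R_X(aY)-\E R_X(g)=a^2\|r\|^2-\nu-D_X(ar)+\E D_X(r).
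\]
By Lemma~\ref{lem:R}, $\var D_X(r)\le C\delta m$, and $D_X$ is $C\sqrt{\delta m}$-Lipschitz on $\cG$. Therefore $H(\hat a)=O_P(\sqrt{\delta m})$. As $K\sqrt{\delta m}\le4\delta^{1/4}\kappa$, we have $K|H(\hat a)|=o_P(\kappa)$. Taking $a=\hat a$ and applying Lemma~\ref{lem:f} proves \eqref{eq:Galt} and the lower bound in \eqref{eq:Gnull}.

For the upper bound, the following statements hold with high probability under the null. On $[1/2,2]$ we have $H'(a)\ge\|r\|^2-C\sqrt{\delta m}\|r\|\ge\nu/2$, so $|H(a)|\ge\frac\nu2|a-\hat a|-|H(\hat a)|$. The Lipschitz bound in Lemma~\ref{lem:f}(1) now gives
\[
f(X,aY)-K|H(a)|\le f(X,\hat aY)+K|H(\hat a)|.
\]
For $a<1/2$, we have $H(a)\le\|r\|^2/4-\nu+C\delta m\le-\nu/2$. For $a>2$, we have $R_X(aY)\ge\ell_X(2r)=2\|r\|^2-J_X(r)$, and so $H(a)\ge\nu/2$. In both ranges,
\[
f(X,aY)-K|H(a)|\le\Lambda-K\nu/2\le-\Lambda\le f(X,\hat aY).\qedhere
\]
\end{proof}

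\begin{proof}[Proof of Theorem~\ref{thm:main}]
Result 1 is Lemma~\ref{lem:priv}. After $\delta$ is increased, Condition 2 still holds, $\delta\to0$, and $\delta m\ge\sqrt m\to\infty$. So the preceding lemmas apply. Since $L\le128\log(en/m)\log(e/\delta)$,
\[
\tau/\kappa\le C\delta^{-1/4}L/\sqrt{\rho m}\le C\delta^{3/4}\log(e/\delta)\to0.
\]
Under the null, each subsequential limit of $(T-1)/s$ has a unique upper $\alpha$ quantile, by Lemma~\ref{lem:F}(2). Thus \eqref{eq:Gnull} implies that
\begin{equation}\label{eq:Q}
Q(X)=kt_\alpha+\bar h+o(ks).
\end{equation}
The constant $\bar h$ cancels in $\tilde T$, and $\tilde T-T=o_P(s)$ under the null.

If $\eta=O(1)$, then $\cN(\mu,I_n)$ is contiguous to $\cN(0,I_n)$. This gives result 2.

By invariance, $\tilde T$ is a function of $T$, $z/\|z\|$, $r/\|r\|$, and $\zeta$. These four variables are independent both under the null and under a random direction, and the last three have the same laws in the two cases. Lemma~\ref{lem:F}(3) gives result 3.

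For result 4, take any sequence of alternatives. By \eqref{eq:Galt} and \eqref{eq:Q},
\[
k\tilde T\ge\min\{kT-\delta\eta^2,\ \Lambda/5\}-o_P(\sqrt k).
\]
Along a subsequence with $\eta^2=O(\sqrt k)$, this says that $\tilde T\ge T-o_P(s)$. The limit laws in Lemma~\ref{lem:F}(2) are continuous, so the loss of power is at most $o(1)$. Along a subsequence with $\eta^2/\sqrt k\to\infty$, use Lemma~\ref{lem:F}(4), $\Lambda/k\to\infty$, and $kt_\alpha=k+O(\sqrt k)$. They show that $\pr[\tilde T>t_\alpha]\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(1): Let $x=\max\{(n\rho)^{-1/4},\sqrt{k/n}\}$, $m=\lceil xn\rceil$, and $\delta=\max\{x,\lambda_m(X)\}$. Any larger $\delta\to0$ also works, so a public upper bound on $\lambda_m(X)$ is enough.

(2): Take $m=\min\{k,\nu\}$.

(3): By the Hanson--Wright inequality~\cite{Ver18}, a fixed projection $P$ of rank $j$ and a unit vector $b$ satisfy $|\|PUb\|^2-j|\le j/4$ except with probability $2e^{-j/C}$. Applying this to each column given the earlier ones shows that $X$ has full rank with high probability.

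Let $x=(n\rho)^{-1/4}$ and $\delta=\sqrt x$. If $k>x^2n$, take $m=\lfloor x^2n\rfloor$, which gives Condition 1 and (B). Otherwise take $m=\lceil xn\rceil$, which gives Condition 1 and $k\le\delta m$. A $1/4$-net of size $9^k$ then shows that, with high probability, $\|M_WUb\|^2\ge(n-q)/2$ for all unit $b$. For fixed unit vectors $v$ and $b$, the variable $v^TUb$ is uniformly sub-Gaussian. There are at most $(en/m)^m$ sets with $|S|\le m$, and each requires a net of at most $9^{m+k}$ pairs $(v,b)$. A union bound gives
\[
\max_{|S|\le m}\|\Pi_{W,S}U\|_{\mathrm{op}}^2\le C\big(m\log(en/m)+k\big)
\]
with high probability. Hence $\lambda_m(X)\le Cx\log(e/x)\le\delta$. If $k=o(n)$, using the value of $x$ from (1) gives (A) throughout.

Now let $U$ be Gaussian. The law of $(\cV,\mu)$ is invariant under rotations of $\col(W)^\perp$. Given $\cV$ and $\eta$, the direction of $\mu$ is therefore uniform in $\cV$. By Lemma~\ref{lem:priv}, $\tilde T$ depends on $Z$ only through $\cV$. Theorem~\ref{thm:main} holds along every sequence satisfying its conditions, and so holds uniformly over them. As $\eta^2=O_P(\sqrt k)$, we may apply result 3 conditionally.

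(4): The leverages are at most $Cx_*^2/n$. Take $m=\lceil n/(\omega x_*^2)\rceil$, where $\omega\to\infty$ slowly enough for Condition 1 to hold. Then $m\to\infty$ and $\lambda_m(X)\le C/\omega$, so (A) holds with $\delta=\max\{C/\omega,1/m\}$.
\end{proof}

\section{Optimality of the Privacy Threshold}\label{sec:opt}

In the lower bounds, the design is fixed and may be known to the test. We identify a test with its rejection probability $\phi(y)$.

\subsection{Matching the Power of the $F$-Test}

\begin{theorem}\label{thm:nec}
Consider any full-rank designs with $\nu\to\infty$. Fix $\theta>0$ and let $\eta^2=\theta ks$. Suppose that $\phi$ is $\rho$-zCDP and that, uniformly in $y_0$ and $\sigma$:
\begin{enumerate}
\item its null rejection probability is at most $\alpha+o(1)$;
\item its power against a random direction with noncentrality $\eta^2$ is at least that of the $F$-test minus $o(1)$.
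\end{enumerate}
Then $n\rho\to\infty$.
\end{theorem}

\begin{proof}
We first show that $\phi$ must be close to $\phi_F=\mathbf 1\{T>t_\alpha\}$, by an averaging argument of Hunt--Stein type (see~\cite{LR05}). Draw $\log\sigma$ uniformly from $[-B,B]$, and then draw $y_0\sim\cN(0,(e^{2B}-\sigma^2)(I-M_W))$. Under both hypotheses, $(I-M_W)Y$ has the same law and is independent of $M_WY$.

Fix $n$ and let $B\to\infty$. At a vanishing cost in total variation, we may replace $\log\|M_WY\|$ by a uniform variable on $[-B,B]$ that is independent of the direction of $M_WY$. Choose $B$ so that this cost is at most $1/n$, and call the modified laws $P_0$ and $P_1$. They give $T$ its central and noncentral $F$ laws, and they have the same conditional law given $T$. Hence $dP_1/dP_0=\cL(T)$. Since $\cL$ is nondecreasing and $\cL(t_\alpha)\le1/\alpha$,
\[
\E_{P_0}\big[|\phi-\phi_F|\,|\cL(T)-\cL(t_\alpha)|\big]
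=\E_{P_1}(\phi_F-\phi)-\cL(t_\alpha)\,\E_{P_0}(\phi_F-\phi)\le o(1).
\]
Along subsequences, Lemma~\ref{lem:F}(2) gives limits for $(T-1)/s$ under both laws. Their density ratio is continuous and strictly increasing on the interior of their common support. By monotonicity, $\cL(1+sx)$ lies between the probability ratios of short intervals to the left and right of $x$, so it converges to that density ratio. It follows that $|\cL(T)-\cL(t_\alpha)|$ is bounded away from zero in probability. Thus $\E_{P_0}|\phi-\phi_F|\to0$, and there are null parameters $(y_0,\sigma)$ along which
\begin{equation}\label{eq:close}
\E|\phi(Y)-\phi_F(Y)|\to0.
\end{equation}

Next we use the probability preservation property of R\'enyi divergence (compare~\cite{Mir17}). For neighbors $y,y'$ and $t>1$, privacy gives $\phi(y)^t\phi(y')^{1-t}\le e^{\rho t(t-1)}$. For large $n$, $\phi$ is not identically zero, and so it is positive everywhere. With $\psi=\sqrt{\log(1/\phi)}$, the inequality reads
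\[
\psi(y')^2\le\frac t{t-1}\psi(y)^2+\rho t.
\]
Optimizing over $t$ gives $\psi(y')\le\psi(y)+\sqrt\rho$. By bounded differences, $\var\psi(Y)\le n\rho/4$. But by \eqref{eq:close}, $\psi(Y)$ tends in probability to $0$ on an event of probability $\alpha$, and to $\infty$ on its complement. So $\var\psi(Y)\to\infty$.
\end{proof}

\subsection{Detection Below the Threshold}

\begin{theorem}\label{thm:rate}
Consider regular designs with $n^2\rho\to\infty$. Put $\bar\rho=\min\{1,n\rho\}$ and $\eta_*^2=\sqrt{k/\bar\rho}+1/\bar\rho$.
\begin{enumerate}
\item If $\eta_n/\eta_*\to\infty$, then Algorithm~\ref{alg}, with suitable $m,\delta,d$, has power tending to one uniformly over all alternatives with $\eta\ge\eta_n$.
\item If $\eta_n/\eta_*\to0$, then every $\rho$-zCDP test of level $\alpha$ has power at most $\alpha+o(1)$ against some alternative with $\eta=\eta_n$.
\end{enumerate}
\end{theorem}

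\begin{proof}
(1): Choose $\omega\to\infty$ with $\omega\le\eta_n^2/\eta_*^2$ and $\omega/\bar\rho=o(n)$. Set
\[
d=k+\omega/\bar\rho,\qquad x=\max\{\sqrt{d/n},\,1/\log\omega\},\qquad m=\lceil xn\rceil,\qquad\delta=\max\{x,\lambda_m(X)\}.
\]
Then $\delta\to0$ and $\delta m\ge d\to\infty$, so Lemma~\ref{lem:G} applies in case (A). Write $b=\sqrt{d/\bar\rho}$. We have
\[
\kappa+\tau\le Cx^{-5/8}\log(1/x)\,b\le Cb\log\omega .
\]
By \eqref{eq:Gnull}, $Q(X)=k+\bar h+O(\kappa+\tau)$. For any alternatives with $\eta\ge\eta_n$, \eqref{eq:Galt} and Lemma~\ref{lem:F}(4) give
\[
k(\tilde T-t_\alpha)\ge\min\{(1-o_P(1))\eta^2,\ \Lambda/5-k\}-O_P(b\log\omega).
\]
Finally, $\eta^2\ge\omega\eta_*^2\ge b\sqrt\omega$ and $\Lambda/5-k\ge d\ge b\sqrt\omega$. So the right side is positive with high probability.

(2): Take $y_0=0$ and $\sigma=1$. Let $P_0$ be the null law, and let $P_1$ be the law under a random direction with $\eta=\eta_n$. For independent copies $\mu,\mu'$, convexity and Jensen's inequality give
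\[
\mathrm{KL}(P_1\|P_0)\le\min\{\eta_n^2/2,\ \log\E e^{\langle\mu,\mu'\rangle}\}\le\tfrac12\min\{\eta_n^2,\ \eta_n^4/k\}=o(1/\bar\rho).
\]
By Pinsker's inequality, $\phi$ has sensitivity at most $\sqrt{\rho/2}$. It also takes values in $[0,1]$. Bounded differences and Hoeffding's lemma therefore give $\log\E_{P_0}e^{t(\phi-\E_{P_0}\phi)}\le t^2\bar\rho/8$. By the variational formula for relative entropy,
\[
\E_{P_1}\phi-\E_{P_0}\phi\le\sqrt{\bar\rho\,\mathrm{KL}(P_1\|P_0)/2}\to0.\qedhere
\]
\end{proof}

\section{Conclusion}

On regular designs, a $\rho$-zCDP test can match the asymptotic power of the $F$-test if and only if $n\rho\to\infty$, even with linearly many controls. When $k$ and $\nu$ are proportional to $n$, the same threshold governs local power averaged over directions, for every design. The statistic that attains it has exact significance and needs no bounds on the data.

Two questions remain open. We do not know whether the threshold can be attained in polynomial time in this generality. Also, when $k\to\infty$ on regular designs, we have proved that $\tilde T\ge T-o_P(s)$ in every local direction, but the reverse inequality only in most directions.

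\begin{thebibliography}{BLMS26}

\bibitem[ADT25]{ADT25} H.~Asi, J.~C. Duchi, and K.~Talwar. On privately estimating a single parameter. arXiv:2503.17252, 2025.

\bibitem[AV22]{AV22} D.~Alabi and S.~Vadhan. Hypothesis testing for differentially private linear regression. arXiv:2206.14449, 2022. Journal version in \emph{J. Mach. Learn. Res.}, 24(361):1--50, 2023. Our statements about this work refer to the arXiv version.

\bibitem[Ave21]{Ave21} M.~Avella-Medina. Privacy-preserving parametric inference: a case for robust statistics. \emph{J. Amer. Statist. Assoc.}, 116, 2021.

\bibitem[BBDS13]{BBDS13} J.~Blocki, A.~Blum, A.~Datta, and O.~Sheffet. Differentially private data analysis of social networks via restricted sensitivity. In \emph{ITCS}, 2013.

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[BLMS26]{BLMS26} G.~Brown, E.~Linder, M.~Majid, and V.~Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.

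\bibitem[BS16]{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem[CKM+20]{CKM20} C.~L. Canonne, G.~Kamath, A.~McMillan, J.~Ullman, and L.~Zakynthinou. Private identity testing for high-dimensional distributions. In \emph{NeurIPS}, 2020.

\bibitem[CPA26]{CPA26} Y.-W. Chen, R.~Pasupathy, and J.~Awan. Near-optimal private tests for simple and MLR hypotheses. arXiv:2601.21959, 2026.

\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[GK72]{GK72} R.~Gnanadesikan and J.~R. Kettenring. Robust estimates, residuals, and outlier detection with multiresponse data. \emph{Biometrics}, 28, 1972.

\bibitem[Hun26]{Hun26} E.~K.~H. Hung. Minimax signal detection in regression under differential privacy. arXiv:2611.04064, 2026.

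\bibitem[Kim26]{Kim26} I.~Kim. Sharp minimax rates for smooth two-sample testing under central differential privacy. arXiv:2607.23974, 2026.

\bibitem[KNRS13]{KNRS13} S.~P. Kasiviswanathan, K.~Nissim, S.~Raskhodnikova, and A.~Smith. Analyzing graphs with node differential privacy. In \emph{TCC}, 2013.

\bibitem[KS23]{KS23} I.~Kim and A.~Schrab. Differentially private permutation tests. arXiv:2310.19043, 2023.

\bibitem[LKO22]{LKO22} X.~Liu, W.~Kong, and S.~Oh. Differential privacy and robust statistics in high dimensions. In \emph{COLT}, 2022.

\bibitem[LL86]{LL86} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.

\bibitem[LR05]{LR05} E.~L. Lehmann and J.~P. Romano. \emph{Testing Statistical Hypotheses}. Springer, third edition, 2005.

\bibitem[Mir17]{Mir17} I.~Mironov. R\'enyi differential privacy. In \emph{CSF}, 2017.

\bibitem[Mor65]{Mor65} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93, 1965.

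\bibitem[Nar22]{Nar22} S.~Narayanan. Private high-dimensional hypothesis testing. In \emph{COLT}, 2022.

\bibitem[Pis86]{Pis86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, 1986.

\bibitem[She17]{She17} O.~Sheffet. Differentially private ordinary least squares. In \emph{ICML}, 2017.

\bibitem[SO11]{SO11} Y.~She and A.~B. Owen. Outlier detection using nonconvex penalized regression. \emph{J. Amer. Statist. Assoc.}, 106, 2011.

\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
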